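# Convex invertible cones and Nevanlinna-Pick interpolation: Counting the inversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real Lyapunov regular matrix. The values at $A$ of positive real odd functions form the convex invertible cone generated by $A$, so each of them can be reached from $A$ by nonnegative linear combinations and inversions. We ask how many inversions this takes. The classical constructions use a number that is linear in the dimension $m$ of the bicommutant of $A$. We prove that $O(\sqrt m\log^2 m)$ inversions suffice for every matrix in the cone, with an absolute constant, and that for $m\ge2$ almost every matrix in the cone needs at least $\sqrt{2m}-1$. Arithmetic is exact, intermediate results may be reused, and linear combinations and the choice of their coefficients are free. The upper bound follows from a synthesis theorem for positive real odd functions with arbitrary poles and residues.

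## 1. Introduction

The impedance of a circuit of inductors and capacitors belongs to the class $\mathcal{PRO}$ of positive real odd rational functions. By Foster's theorem [6], each such function can be assembled from $z$ by positive scaling, addition and inversion. Cohen and Lewkowicz [2, 3] made this the basis of an approach to interpolation in a matrix point: $f(A)=B$ has a solution in $\mathcal{PRO}$ exactly when $B$ lies in the convex invertible cone (cic) $\mathcal C(A)$ generated by $A$.

Ter Horst and van der Merwe [7] characterized solvability by means of the Hill-Pick matrix, in the suboptimal case where this matrix is invertible. Their interpolant has degree at most $m=\dim\{A\}''_{\mathbb R}$. The problem without the rank condition is treated by ter Horst, van der Merwe, Vinnikov and Woerdeman [8].

*Counting inversions.* These results tell us whether $B$ can be generated from $A$. We ask how many inversions the generation takes. The Foster form of the interpolant in [7] uses about $m/2$. We show that the true number is $\sqrt m$, up to a factor $O(\log^2m)$, for every Lyapunov regular $A$. We know of no earlier sublinear bound.

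*Related work.* Paterson and Stockmeyer [11] showed that a polynomial of degree $d$ can be evaluated with $O(\sqrt d)$ nonscalar multiplications; see [4] for rational matrix functions. From them we borrow the parameter count and the idea of reusing a small precomputed stock of functions. Their schemes use products, however, as do subtraction-free circuits in the sense of [5], and products lead out of a cic. In $\mathcal{PRO}$ a pole can never be cancelled by addition, and in $\mathcal C(A)$ every intermediate matrix inherits all Lyapunov solutions of $A$. The square root saving turns out to survive these restrictions.

*Summary of the paper.* Section 2 fixes notation. Section 3 states the main result and proves the lower bound. Sections 4, 5 and 6 each supply one ingredient of the upper bound, and Section 7 combines them.

## 2. Generating a cic

A real square matrix $A$ is *Lyapunov regular* if $\lambda+\bar\lambda'\neq0$ for all eigenvalues $\lambda,\lambda'$. The functions in $\mathcal{PRO}$ are the finite sums
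$$f(z)=\mu_\infty z+\sum_{t\ge0}\frac{\mu_t z}{z^2+t},\qquad \mu_\infty,\mu_t\ge0,\tag{2.1}$$
and $\mathcal C(A)=\{f(A):f\in\mathcal{PRO}\}$; see [2, 6].

*Schemes.* A *scheme of length $k$* leading from $g_0$ to $g$ is a sequence of identities
$$g_i=\Big(\sum_{l<i}c_{il}g_l\Big)^{-1}\quad(1\le i\le k),\qquad g=\sum_{l\le k}c_lg_l,$$
with nonnegative real coefficients. Let $\iota_A(B)$ be the least length of a scheme from $A$ to $B$, and $\iota(f)$ the least length of a scheme from $z$ to $f$. Then $\iota$ is subadditive and $\iota_A(f(A))\le\iota(f)$.

*The Stieltjes form.* Write $f(z)=zF(-z^2)$ and $\iota(F)=\iota(f)$. The nonzero functions in $\mathcal{PRO}$ correspond to the class $\mathcal S$ of nonzero finite sums
$$F(x)=\mu_F(\infty)+\sum_{t\ge0}\frac{\mu_F(t)}{t-x}$$
with nonnegative *masses* $\mu_F$. Equivalently, $F$ is rational and positive on $(-\infty,0)$, and its finite poles and zeros are simple and alternate on $[0,\infty)$, beginning with a pole. We count $\infty$ as a pole if $\mu_F(\infty)>0$. For $x,x'$ outside the closure of $\{F<0\}$,
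$$\frac{F(x)}{F(x')}=\exp\int_{\{F<0\}}\Big(\frac1{s-x}-\frac1{s-x'}\Big)ds.\tag{2.2}$$

The generator $z$ becomes the constant $1$, and inversion becomes $F^\sharp=-1/(xF)$. Once $1^\sharp$ is available, an *atom* $1/(t-x)=(t\,1^\sharp+1)^\sharp$ costs one inversion. The *parallel sum* $FG/(F+G)=(F^\sharp+G^\sharp)^\sharp$ costs three.

*Chains.* Put
$$\langle t,t'\rangle(y)=\frac{1-y/t'}{1-y/t}.$$
A *chain* is a product $P=\prod_{i=1}^k\langle t_i,t_i'\rangle$ whose *corners* satisfy $0<t_1<t_1'<\dots<t_k<t_k'$. Partial fractions and $P(0)=1$ give
$$P=P(\infty)+\sum_i\frac{h_i}{1-y/t_i},\qquad h_i>0,\qquad\sum_i h_i\le1.\tag{2.3}$$
Telescoping gives $t_1/t_k'\le P(\infty)\le1$ and
$$1\le P(y)\le\frac1{1-y/t_1}\ \ (0\le y<t_1),\qquad 1-\frac{t_k'}y\le\frac{P(y)}{P(\infty)}\le1\ \ (y>t_k').\tag{2.4}$$

We solve equations with the following standard variant of the Poincaré-Miranda theorem.

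**Lemma 2.1.** *Let $\phi$ be a continuous map from a compact box in $\mathbb R^k$ to $\mathbb R^k$. There is a point $v$ of the box at which, for each $i$, we have $\phi_i(v)>0$ only if $v_i$ is maximal, and $\phi_i(v)<0$ only if $v_i$ is minimal.*

**Proof.** Apply Brouwer's theorem to the map that sends $v$ to the point of the box nearest to $v+\phi(v)$. ∎

## 3. Main result

**Theorem 3.1.** *There is an absolute constant $C$ for which the following hold.*

(i) *Every $f\in\mathcal{PRO}$ of degree $d\ge2$ satisfies $\iota(f)\le C\sqrt d\log^2d$.*

*Let $A\in\mathbb R^{n\times n}$ be Lyapunov regular, with $m=\dim\{A\}''_{\mathbb R}\ge2$.*

(ii) *Every $B\in\mathcal C(A)$ satisfies $\iota_A(B)\le C\sqrt m\log^2m$.*

(iii) *The cone $\mathcal C(A)$ has dimension $m$, and $\iota_A(B)\ge\sqrt{2m}-1$ for all $B\in\mathcal C(A)$ outside a semialgebraic set of smaller dimension.*

By Carathéodory's theorem, $B=f(A)$ for an $f$ with at most $m$ terms in (2.1). Hence (ii) follows from (i).

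**Proof of (iii).** Squaring is injective on the spectrum of $A$, and $A$ is invertible. So the minimal polynomial of $A^2$ has degree $m$, and the matrices $A(A^2+tI)^{-1}$ for $m$ distinct values $t>0$ are linearly independent.

In a scheme of length $k$ we may normalize $\sum_lc_{il}=1$ for each $i$. The possible outputs therefore form a semialgebraic set of dimension at most $k(k+1)/2+1$. This is less than $m$ if $k<\sqrt{2m}-1$. ∎

**Remark 3.2.** Reuse is essential in (ii). Suppose that $A$ and $A^{-1}$ are freely available, but each of $k$ further inverses enters only one later sum, as in a series-parallel circuit. After normalization there are $2k+2$ parameters, so almost every $B$ then requires $k\ge m/2-1$.

The proof of (i) rests on a construction that produces $p$ poles, with prescribed positions and masses, from four inversions and a reusable stock of $O(p)$ atoms (Section 6). It has two drawbacks. It also produces unwanted poles at the stock points, and the $p$ poles must lie in well separated intervals. Section 4 deals with the first, by passing to a function that already has large masses at the stock points. Section 5 deals with the second.

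## 4. Richards transformations and prescribed poles

Richards' theorem [12] states that if $f$ is positive real and $k>0$, then
$$\frac{kf(z)-zf(k)}{kf(k)-zf(z)}$$
is positive real, provided the denominator is not identically zero. We extend this family to a path from $F$ to $F^\sharp$. Give $\mathcal S$ the topology of locally uniform convergence off $[0,\infty)$. Convergence in $\mathcal S$ implies vague convergence of the masses on $(0,\infty)$.

**Lemma 4.1.** *For each $F\in\mathcal S$ with a pole in $(0,\infty)$ there is a path $\tau\mapsto(c,d)$, $-1\le\tau\le1$, from $(0,1)$ to $(1,0)$ in $[0,1]^2\setminus\{(0,0),(1,1)\}$, jointly continuous in $\tau$ and $F$, such that*
$$R_\tau F:=\frac{(1-c)F-c}{(1-d)xF+d}\in\mathcal S.\tag{4.1}$$

**Proof.** For $t>0$ define $c_t,d_t\in(0,1)$ by
$$\frac{c_t}{1-c_t}=F(-t),\qquad\frac{d_t}{1-d_t}=tF(-t).$$
Then $c_t$ is strictly decreasing and $d_t$ is strictly increasing. At $(c_t,d_t)$, (4.1) is Richards' theorem with $k^2=t$.

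As $t\to\infty$, this curve reaches the side $d=1$ if $F(\infty)>0$, and the side $c=0$ otherwise. Continue along that side to $(0,1)$. As $t\to0$, it reaches $c=1$ if $0$ is a pole, and $d=0$ otherwise. Continue along that side to $(1,0)$. On these four sides the function in (4.1) is, respectively,
$$(1-c)F-c,\qquad\big(dF^\sharp-(1-d)\big)^\sharp,\qquad\big((1-d)F+d/x\big)^\sharp,\qquad cF^\sharp+(1-c)/x.$$
On the added segments the mass subtracted at $\infty$ or $0$ does not exceed the mass present. So these functions lie in $\mathcal S$.

Parametrize the path by $\tau=c-d$. It consists exactly of the points of the square with $(c-c_t)(d-d_t)\le0$ for all $t>0$. This is a closed condition on $(F,c,d)$, which gives joint continuity. ∎

With $F_1=R_\tau F$ we have the Bott-Duffin formula [1]
$$F=c\big((1-c)1^\sharp+(1-d)F_1\big)^\sharp+d\big((1-c)F_1^\sharp+1-d\big)^\sharp.\tag{4.2}$$
It recovers $F$ from $F_1$ and $1^\sharp$ with three inversions.

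**Proposition 4.2.** *Let $I_1,\dots,I_\nu\subset(0,\infty)$ be disjoint compact intervals, and let $t_i$ be an interior point of $I_i$. Let $F\in\mathcal S$ have at least $2\nu+2$ poles, all in $(0,\infty)\setminus\bigcup I_i$. Then there are $U,\Phi\in\mathcal S$ such that:*

(a) *$\iota(F)\le\iota(U)+7\nu+1$;*

(b) *each $t_i$ is a pole of $U$ but not of $\Phi$, and $U+\Phi$ has no zero in $\bigcup I_i$;*

(c) *in each component of $(0,\infty)\setminus\bigcup I_i$, the function $U$ has at most three more poles than $F$.*

**Proof.** For a pair $(U,\Phi)$ let $\mathcal E$ be the set of $x\in(0,\infty)$ at which $U(x)=-\Phi(x)$ in $\mathbb{RP}^1$. Between two poles of $U$ there is a zero of $U+\Phi$, and hence a point of $\mathcal E$.

**Step 1.** We construct a family of pairs. Enlarge the $I_i$ slightly to disjoint compact intervals $I_i'$ free of poles of $F$. Choose continuous functions $0\le\chi_i\le1$ supported in $I_i'$ and equal to $1$ on $I_i$. Start with $U=F$ and $\Phi$ a large constant. Then $\mathcal E$ consists of one point near each pole of $F$, and it misses every $I_i'$.

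Given $\tau\in[-1,1]^\nu$, perform the following two operations for $i=1,\dots,\nu$ in turn.

1. Since $\mathcal E$ misses $I_i'$, the function $U$ has at most one pole $t$ there. If it has one, transfer the term $\chi_i(t)\mu_U(t)/(t-x)$ from $U$ to $\Phi$.
2. Apply $R_{\tau_i}$ to $U$ twice in succession. Each time, apply the same linear fractional map to $-\Phi$.

Operation 1 adds at most the point $t$ to $\mathcal E$, and adds nothing if $t\in I_i$. Operation 2 preserves $\mathcal E$, because the determinant $(1-c)d+c(1-d)x$ is positive for $x>0$. It keeps $\Phi$ in $\mathcal S$, because the new $\Phi$ is
$$c\big(d\,1^\sharp+(1-d)\Phi\big)^\sharp+(1-c)\big(d\Phi^\sharp+1-d\big)^\sharp.$$

Each round lowers the degree in $z$ by at most four, so Lemma 4.1 remains applicable. Each round can be undone with seven inversions. Thus every final pair satisfies (a) and (c), and its set $\mathcal E$ misses $\bigcup I_i$. It remains to find $\tau$ with $U(t_i)=\infty$ for all $i$.

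**Step 2.** The final pair depends continuously on $\tau$. We claim that $U(t_i)\in\mathbb{RP}^1$ does too. Put
$$E=\frac U{U+\Phi},\qquad E_1=\frac1{U+\Phi},\qquad E_2=\frac{U\Phi}{U+\Phi}.$$
The functions $-E_1/x$ and $E_2$ lie in $\mathcal S$ and have no poles in $I_i$. So they vary continuously in the uniform norm on a fixed complex disc about $t_i$. Since $E(1-E)=E_1E_2$, the functions $E$ are uniformly bounded there, and they vary continuously by Vitali's theorem. The claim follows from $U=E/E_1=E_2/(1-E)$.

**Step 3.** Operation 2 is the identity when $\tau_i=\pm1$. Identifying these two values, we obtain a continuous map
$$\tau\longmapsto(U(t_1),\dots,U(t_\nu))$$
between two $\nu$-dimensional tori. Let $\tau_i$ run around its circle while all other coordinates equal $-1$.

If $j>i$, round $j$ removes any pole in $I_j$, and no pole is created afterwards. So $U(t_j)$ stays finite and has winding number $0$.

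For $j=i$, operation 2 of round $i$ acts on the value at $t_i$ through a path of invertible matrices from $I$ to
$$\begin{bmatrix}0&-1\\t_i&0\end{bmatrix}^2=-t_iI.$$
The winding number in $\mathbb{RP}^1$ is therefore odd. Later rounds subtract a finite continuous quantity, which does not change it.

The matrix of winding numbers is thus triangular with nonzero diagonal. The map has nonzero degree, so it takes the value $(\infty,\dots,\infty)$. ∎

## 5. Separating the poles

Fix a large absolute constant $N$, and then an absolute constant $L$ that is large in terms of $N$. Their sizes are dictated by Sections 6 and 7. We write $\approx$ when a ratio is $1+O(1/N)$, and $\asymp$ when it lies between two positive constants. Implied constants are independent of $N$ and $L$, except in Proposition 5.2.

*Frames.* Consider orientation preserving real Möbius maps $y_1,\dots,y_p$ and numbers $T_j\ge8L$. The $j$th *arc* and *core* are
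$$J_j=\{\tfrac12\le y_j\le T_j^{40}\},\qquad K_j=\{4L<y_j<T_j\}.$$
The *terminals* of the arc are $\xi_j=y_j^{-1}(0)$ and $\eta_j=y_j^{-1}(\infty)$. Put $X_j=J_j\cup\{\xi_j,\eta_j\}$. These data form a *frame* if:

- **(F1)** the arcs are disjoint and lie in $(0,\infty)$;
- **(F2)** the graph with edges $\{\xi_j,\eta_j\}$ is connected and has $0$ and $\infty$ among its vertices;
- **(F3)** for all $j$ and all $x,x'\in X_j$,
$$\sum_{k\ne j}\int_{J_k}\Big|\frac1{s-x}-\frac1{s-x'}\Big|\,ds\le\frac1N.$$

The integrals in (F3) are Möbius invariant. When working on the $j$th arc, we name points by their coordinate $y=y_j$ and write $T=T_j$.

**Lemma 5.1.** *Given a frame, let $P=\mathrm{const}\cdot\prod_kP_k\circ y_k$, where $P_k$ is a product of at most four chains or reciprocals of chains with corners in $[\frac12,T_k^{40}]$. Write $P=P(\xi_j)P_j\Gamma$. Then $\Gamma\approx1$ on $X_j$, and $y\,d\Gamma/dy=O(1/N)$ for $1\le y\le T^{39}$.*

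**Proof.** The first assertion follows from (2.2) and (F3). For the second, differentiate the integral for $\log\Gamma$ in the coordinate $y$. A point $\sigma$ of another arc satisfies $|\sigma-y|\ge y/2$, so
$$\frac y{(\sigma-y)^2}\le3\Big|\frac1{\sigma-y}-\frac1{\sigma-2y}\Big|.$$
Now (F3) applies again. ∎

**Proposition 5.2.** *Let $\Sigma\subset(0,\infty)$ consist of $r$ points, with $r$ sufficiently large, and let $q=\lceil\sqrt r/\log^2r\rceil$. Possibly after replacing $\Sigma$ by $1/\Sigma$, there are a frame with $O(q)$ arcs and a subset of $\Sigma$ with at least $c\,r/\log^4r$ points that lies in the cores, with at most $q$ points in each. Here $c>0$ depends only on $N$ and $L$.*

Step 1 below adapts the random choice of scales used for metric fragmentation by Mendel and Naor [9] and by Naor and Tao [10].

**Proof.** Put $D=r^8$, $H=(3D)^{4(1+\log_2r)}$ and $\delta_k=\delta_0H^{-k}$ for $k\in\mathbb Z$. Note that $\log H=O(\log^2r)$.

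**Step 1.** We create gaps in the set of distances. The *critical radii* of $x\in\Sigma$ are $x$ itself and, for $1\le i\le\log_2r$, the least radius of a closed ball about $x$ that contains at least $2^i$ points of $\Sigma$. Keep $x$ if none of its critical radii lies in any interval $[\delta_k/(3D),3D\delta_k]$. If $\log\delta_0$ is uniformly distributed modulo $\log H$, each point is kept with probability at least $1/2$. Fix $\delta_0$ so that at least $r/2$ points are kept, and let $\Sigma'$ consist of these points and $0$.

No distance in $\Sigma'$ lies in $[\delta_k/D,D\delta_k]$. For distances to $0$ this is clear. For a kept point, the ball of radius $3D\delta_k$ contains fewer than twice as many points of $\Sigma$ as the ball of radius $\delta_k/(3D)$. If two kept points had a distance in that range, their small balls would be disjoint and contained in both large balls. This is impossible for the point whose small ball contains fewer points.

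So "distance less than $\delta_k/D$" is an equivalence relation on $\Sigma'$. Its classes are the *clusters of level $k$*. Distinct clusters of level $k$ are more than $D\delta_k$ apart. The clusters form a tree, which we truncate to run from a single root to a last level of singletons.

**Step 2.** We define the arcs, allowing both orientations for now. Let $Q=\lceil\sqrt r\log^2r\rceil$. Mark $0$ and every $Q$th point of $\Sigma'$ after it. A *fork* is a cluster with marked points in at least two of its children. The *nodes* are the root, the forks, the children of forks that contain marked points, and the marked singletons of the last level. They form a tree with $O(r/Q)=O(q)$ vertices, in which the parent of a node is the nearest node above it.

For a node $v$, let $\delta_v$ be the scale of its level and $c_v$ its smallest marked point, and put $e_v=c_v+\delta_v$. As exceptions, put $e_v=\infty$ for the root and $e_v=0$ for the last-level node $\{0\}$.

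*Wide arcs.* Each node $v$ with parent $w$ receives an arc $J_v$, *owned* by $w$, with terminals $e_v$ and $e_w$. Its coordinate is a multiple of $(x-e_v)/(x-e_w)$ or of the reciprocal, where the factor $x-e_w$ is omitted for the root. The arc is placed in the zone
$$D^{1/2}\delta_v\le|x-c_v|\le r_v,\qquad r_v=\begin{cases}D^{3/4}\delta_v&\text{if $w$ is a fork,}\\D^{-1/2}\delta_w&\text{otherwise.}\end{cases}$$
By default it is *idle*: it lies to the right of $c_v$, has $T=8L$, and may have either orientation.

If $w$ is not a fork, then $w\setminus v$ consists of fewer than $2Q$ points, all in the zone. If there are any, we choose the arc differently. Take the side of $c_v$ with more of them. On this side of the zone, $\log|y|$ runs through an interval of length $\lambda\ge\log D$, and the points stay at least $\frac13\log D$ from its ends. Cut the interval into $100$ equal parts and take the most populated one. Replacing $y$ by $1/y$ if necessary, assume that this part is in the lower half. Scale $y$ so that its least value at the points of this part is $5L$, and set $T=8Le^{\lambda/100}$. For large $r$ the arc fits in the zone, and its core contains at least $1/200$ of $w\setminus v$.

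*Narrow arcs.* Let $w$ be a fork. The points $c_v$ of its child nodes cut the line into gaps. Each gap contains fewer than $Q$ points of $w$ that belong to no child node. For such a point, the distance $d(x)$ to the nearest $c_v$ lies in $[D\delta_w/H,\delta_w/D]$.

Let $\varepsilon=\varepsilon_0/\log H$, where $\varepsilon_0$ is small in terms of $N$ and $L$. In each gap these points are covered by $O(\varepsilon^{-1}\log H)=O(\log^4r)$ intervals $|x-x_0|\le\varepsilon d(x_0)$ centred at some of them. If there are any points, take the most populated interval. Define an arc owned by $w$ by
$$y(e_w)=\infty,\qquad y\big(x_0\pm10\varepsilon d(x_0)\big)=0,\qquad y(x_0)=6L,\qquad T=8L.$$
The sign selects the orientation. The core contains the chosen interval. The arc and its new terminal lie within $O(\varepsilon d(x_0))$ of $x_0$.

**Step 3.** We verify the frame conditions. The wide arcs reproduce the tree of nodes and the narrow arcs add pendant edges, so (F2) holds. The arcs are positive, because $0$ is marked and a node $w$ not containing $0$ is more than $D\delta_w$ away from it.

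The separation of the clusters gives the following, for every arc $J_j$ and every non-root node $v$.

- (α) If the owner of $J_j$ is $v$ or lies below $v$, then $X_j$ is within $2\delta_v$ of $c_v$.
- (β) If not, and $v$ is not on the last level, then $X_j$ is at least $\delta_v/2$ from $c_v$.
- (γ) If the owner is not as in (α), the parent of $v$ is a fork and $J_j\ne J_v$, then $X_j$ is at least $D\delta_v/3$ from $c_v$.

Consider a wide arc $J_v\neq J_j$. Either $X_j$ is within $2\delta_v$ of $c_v$, or it is at least $D^{1/4}r_v/3$ from $c_v$, by (γ) or by (β) for the parent. In both cases $J_v$ contributes $O(D^{-1/4})$ to (F3).

Consider a narrow arc $J_k\ne J_j$ with owner $w$ and centre $x_k$. If $J_j$ has a different owner, then $J_k$ contributes $O(1/D)$, by (α) for a child of $w$ or by (β) for $w$. Suppose that $J_j$ is also owned by $w$. The intervals $B_k=\{|s-x_k|\le d(x_k)/2\}$ lie in distinct gaps, and each $x\in X_j\setminus\{e_w\}$ is at least $d(x_k)/4$ from $B_k$. Summing over these $k$ gives
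$$\sum_k\int_{J_k}\frac{ds}{|s-x|}\le O(\varepsilon)\sum_k\int_{B_k}\frac{ds}{|s-x|}\le O(\varepsilon)\int_{\delta_w/H}^{\delta_w}\frac{du}u=O(\varepsilon_0).$$
For $x=e_w$ each integral on the left is $O(1/D)$.

The total in (F3) is therefore $O(qD^{-1/4}+\varepsilon_0)\le1/N$. The same distance bounds show that the arcs are disjoint.

**Step 4.** The unmarked points of $\Sigma'$, at least $r/4$ in number, have been divided into groups of at most $2Q$. A core contains a fraction at least $c/\log^4r$ of each group. After decreasing $c$, this remains true if we select at most $q$ points per core.

Choose the orientation that accounts for at least half of the selected points. Give it to all idle and narrow arcs, and replace wide arcs of the other orientation by idle ones. If this orientation is the reversing one, apply $x\mapsto1/x$. ∎

## 6. Many poles from four inversions

Fix a frame with $p$ arcs. A *profile* is a positive multiple $Y$ of $\prod_jY_j\circ y_j$, where $Y_j$ is a chain with corners in $[\frac12,T_j^{39}]$. Relative to $Y$, the *height* of a function $G$ at a point $t$ of the $j$th arc is
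$$\operatorname{ht}_tG=\frac1{Y(\xi_j)}\lim_{y\to t}\Big(1-\frac yt\Big)G.$$
At a given point, heights are proportional to masses, with a positive factor.

A pair $(\Omega,Y)$, with $Y$ a profile and $\Omega,\Omega Y\in\mathcal S$, is *admissible* if the following hold for every arc.

- **(A1)** The ratio $\omega_j=Y(\eta_j)/Y(\xi_j)$ lies in $[T^{-15},T^{-13}]$.
- **(A2)** The height of $Y$ is at least $1/N$ at $1,4,5$, at least $1/(NT)$ at $T^2$, at least $T^{-2}$ at $T^4,T^{11}$, and at least $T^{-9}$ at $T^{18},T^{19}$.
- **(A3)** The function $\Omega$ has at most $p+2$ poles and is finite and positive for $1\le y\le T^{26}$. Each pole $t$ of $\Omega$ is a terminal, or lies in some arc $J_k$ with $y_k(t)\ge LT_k^{26}$ and $Y(t)\ge Y(\eta_k)/2$.

The *stock* consists of $1$, $1^\sharp$, and the atoms at the zeros and poles of $\Omega$ and at the $8p$ points in (A2). It costs $O(p)$ inversions.

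**Lemma 6.1.** *Let $(\Omega,Y)$ be admissible. On each arc choose $s\in[L,T]$ and $h\in[0,N^{-2}]$ such that*
$$h\ge N^2/s\qquad\text{or}\qquad\operatorname{ht}_{T^2}Y\ge1/(Ns).\tag{6.1}$$
*Then four inversions produce from the stock a function $\Omega G\in\mathcal S$ such that $\operatorname{ht}_sG=h$ at each chosen point, and $\mu_{\Omega G}\le O(N^2)\mu_{\Omega Y}$ everywhere else.*

**Proof.** The function $\Omega G$ will be the parallel sum of $\Omega u\theta$ and $\Omega u(1-\theta)$, for suitable $u$ and $\theta$.

**Step 1.** On each arc put
$$\begin{aligned}W_j&=\langle1,v\rangle\langle4,w\rangle\langle T^2,T^4\rangle\langle T^{11},T^{18}\rangle\langle T^{19},w^*\rangle,\\M_j&=\langle b,T^4\rangle\langle b^*,T^{18}\rangle,\\\theta_j&=\langle5,a\rangle\langle s,b\rangle\langle T^4,b^*\rangle\langle T^{18},a^*\rangle,\end{aligned}$$
where $w=\kappa s/b$ and $a=s(4b)^{-\tau}$. Let $W$, $M$ and $\theta$ be positive multiples of the corresponding products over all arcs. On the $j$th arc normalize
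$$\hat W=\frac W{W(\xi_j)},\qquad\hat M=\frac M{M(\xi_j)},\qquad\hat\theta=\frac\theta{10\,\theta(\xi_j)},\qquad\hat u=\hat W+\hat M.$$
Set $\rho=\lim_{y\to s}(1-y/s)\hat\theta$ and $\Lambda=s\hat u'(s)\rho^2$, where the prime means $d/dy$. Each arc has seven parameters, and we pair each with an equation.

| Parameter | Range | Equation |
|---|---|---|
| $v$ | $[2,3]$ | $\hat u(5)=0$ |
| $\kappa$ | $[1,3]$ | $\hat u(s)=0$ |
| $w^*$ | $[T^{21},T^{26}]$ | $\hat W(\eta_j)=\omega_j$ |
| $b^*$ | $[T^5,T^{10}]$ | $\hat M(\eta_j)=\omega_j$ |
| $a^*$ | $[T^{12},T^{17}]$ | $\hat\theta(\eta_j)=1/10$ |
| $b$ | $[N,s/N]$ | $\hat\theta(T^2)=1$ |
| $\tau$ | $[0,1]$ | $\Lambda=h$ |

Here $N\le w\le3s/N$ and $N/4\le a\le s$, and $W_j$ and $M_j$ are chains. By Lemma 5.1, uniformly in the parameters of all arcs,
$$\hat u(5)=2-\frac5v+O(1/N),\qquad\hat u(s)=\frac bs\Big(\frac4{v\kappa}-1+O(1/N)\Big),$$
$$\hat W(\eta_j)\approx\frac{4T^{10}}{vww^*},\qquad\hat M(\eta_j)\approx\frac{bb^*}{T^{22}},\qquad\hat\theta(\eta_j)\approx\frac{sT^{22}}{2aa^*bb^*},$$
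$$\hat\theta(T^2)\approx\frac s{2ab},\qquad\rho\approx-\frac{s-a}{2ab}.$$
Also $s\hat M'(s)\approx b/s$ and $0<s\hat W'(s)=O(b/s)$. Hence $\Lambda\asymp\rho^2b/s$.

**Step 2.** Apply Lemma 2.1 to all $7p$ parameters. For the first five on each arc, use the difference of the two sides of the equation, with the sign that makes it positive on the lower face. For the last two, use $\hat\theta(T^2)-1$ and $h-\Lambda$.

By Step 1 and (A1), each of the first four differences has opposite signs on its two faces. So these four equations hold at the point given by the lemma. At that point $\hat\theta(\eta_j)\approx s/(2aa^*\omega_j)$, with $1\le s/a\le T$. This exceeds $1/10$ if $a^*=T^{12}$ and is below $1/10$ if $a^*=T^{17}$. So the fifth equation holds too.

Suppose that $\hat\theta(T^2)>1$. Then $b=s/N$, so $a\le N$ and $|\rho|\ge1/3$. It follows that $\Lambda>N^{-2}\ge h$. This forces $\tau=0$, that is, $a=s$, a contradiction. Hence $\hat\theta(T^2)\le1$.

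In particular $\tau\ne1$, since $\tau=1$ gives $\hat\theta(T^2)\approx2$. As $\Lambda=0$ when $\tau=0$, we conclude that $\Lambda=h$.

The sixth equation is the only one that may fail, and
$$\hat\theta(T^2)<1\quad\Longrightarrow\quad b=N\ \text{ and }\ h=O(N/s)<N^2/s.\tag{6.2}$$

By (F2), we can now scale the three functions so that $W=M=Y$ and $\theta=1/10$ at every terminal. Put $u=W+M$ and $G=u\theta(1-\theta)$.

**Step 3.** We count the inversions. By (A3), the poles and zeros of $\Omega W$ and of $\Omega M$ alternate, so both functions lie in $\mathcal S$. All zeros of $\Omega M$ are stock points. Hence $(\Omega M)^\sharp$ is a nonnegative combination of the stock, and $\Omega M$ costs one inversion.

The poles $5,s,T^4,T^{18}$ of $\theta$ are zeros of $u$, and the poles $b,b^*$ of $M$ are zeros of $\theta$. So $E=\Omega u\theta$ has poles only where $\Omega W$ does. At a pole of $W$, the ratio $\mu_E/\mu_{\Omega W}$ is the value of $\theta$, and
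$$\theta(1)\approx\tfrac18,\quad\theta(4)\approx\tfrac12,\quad0<\theta(T^2)\le1,\quad0<\theta(T^{11})=O(1/T),\quad\theta(T^{19})\approx\tfrac1{10}.$$
At a pole of $\Omega$, the ratio is $u\theta/W\approx1/5$, by (A3).

Thus $E$ and $\Omega W-E$ are both nonnegative combinations of the stock. The parallel sum of $E$ and $(\Omega W-E)+\Omega M$ is $\Omega G$. It costs three more inversions.

**Step 4.** We bound the masses. At a pole $t$ of $\theta$,
$$\operatorname{ht}_tG=t\,\hat u'(t)\Big(\lim_{y\to t}(1-y/t)\theta\Big)^2.$$
At $s$ this equals $\Lambda=h$. At $5$, $T^4$ and $T^{18}$ the limit is $O(1)$, while $t\hat u'(t)$ is $O(1)$, $O(T^{-2})$ and $O(T^{-9})$, respectively.

At a pole $t$ of $W$ we have $\operatorname{ht}_tG=\theta(t)(1-\theta(t))\operatorname{ht}_tW$. This is $O(1)$ at $1$ and $4$, $O(T^{-2})$ at $T^{11}$, and $O(T^{-9})$ at $T^{19}$.

At $T^2$ the height is zero unless (6.2) applies. In that case it is $O(b/s)=O(N/s)$, and the second alternative in (6.1) holds. Finally, $G\le Y$ at the poles of $\Omega$. Comparison with (A2) completes the proof. ∎

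**Lemma 6.2.** *Let $(\Omega,Y)$ be admissible. On each arc choose at most $q$ points $s\in[L,T]$ and numbers $h_s>0$ with sum at most $L^{-1/2}$. Assume that each $s$ satisfies*
$$h_s\ge\frac{L^{-1/3}}{qs}\qquad\text{or}\qquad\operatorname{ht}_{T^2}Y\ge\frac1{Ns}.$$
*Then there is $\Omega G\in\mathcal S$ with $\iota(\Omega G)=O(p+q)$ and $\operatorname{ht}_sG=h_s$ for all $s$. Its other poles are poles of $\Omega$ or points listed in (A2), and there $\mu_{\Omega G}\le\frac14\mu_{\Omega Y}$.*

**Proof.** Split $h_s$ into $\lceil q\sqrt L\,h_s\rceil$ equal pieces. Each arc then has at most $2q$ pieces. Make this number exactly $2q$ by adding pieces of size zero at $s=T$.

Divide all pieces by $\lambda=N^2/(q\sqrt L)$. The resulting numbers are at most $N^{-2}$, and those coming from $h_s$ are at least $\min(h_s/\lambda,N^{-2}/2)$. So (6.1) holds for large $L$; for the zero pieces it holds by (A2).

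Apply Lemma 6.1 a total of $2q$ times with the same stock, each time to one piece from every arc. Add the results and multiply by $\lambda$. The unwanted masses are at most $O(N^4L^{-1/2})\mu_{\Omega Y}\le\frac14\mu_{\Omega Y}$. ∎

## 7. The proof of the main theorem

**Proposition 7.1.** *Given a frame with $p$ arcs, let $F\in\mathcal S$ have all its poles in the cores, at most $q$ in each. Then $\iota(F)=O(p+q)$.*

**Proof.** On each arc consider the chain
$$P_j=\langle1,2\rangle\langle4,\tfrac92\rangle\langle5,L\rangle\langle T^2,2T^2\rangle\langle T^4,2T^4\rangle\langle T^{11},T^{17}\rangle\langle T^{18},2T^{18}\rangle\langle T^{19},T^{26}\rangle.$$
It satisfies $P_j(\infty)\asymp T^{-13}/L$. The *prescribed points* are the point $\frac12$ and the corners of $P_j$ on each arc, together with the right endpoint $t_\infty$ of the rightmost arc. Put $\Omega=1/(t_\infty-x)$.

**Step 1.** We pass to a function with large masses at the prescribed points. After each prescribed point $t\ne L,t_\infty$ place a *separator* $t^+$, namely $5^+=L/2$, $(T^{26})^+=T^{39}$, and $t^+=1.01t$ otherwise. For small $\delta>0$, remove from $[\delta,1/\delta]$ the cores and the open $\delta$-neighbourhoods of the separators. This leaves $\nu=17p+1$ compact intervals, each with one prescribed point in its interior.

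If $F$ has fewer than $2\nu+2$ poles, its Foster form suffices. Otherwise Proposition 4.2 gives $U$ and $\Phi$, and it is enough to bound $\iota(U)$. The function $U$ has $O(p)$ poles outside the cores. After replacing $q$ by $q+3$, it has at most $q$ poles in each core.

On each of the $\nu$ intervals, $U+\Phi$ is positive before the prescribed point and negative after it. Hence the pole $L$, together with the zeros and poles of $U+\Phi$ in $K_j$, defines a chain $C_j$. Let $Y$ be the profile with factors
$$Y_j=C_j\prod_{t\ne L,t_\infty}\langle t,t^+\rangle,$$
scaled so that $\Omega Y=U+\Phi$ at $x=-1$.

These two functions can differ in sign only on $(0,\delta)$, on $(1/\delta,\infty)$, and within $\delta$ of the separators. If $\delta$ was chosen small enough in terms of the frame, (2.2) shows that their ratio lies in $[\frac12,2]$ at the prescribed points and on the cores. Therefore
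$$\mu_U\ge\tfrac12\mu_{\Omega Y}\ \text{ at the prescribed points},\qquad\mu_U\le2\mu_{\Omega Y}\ \text{ on the cores}.\tag{7.1}$$

We have $L/T\le C_j(\infty)\le1$. By (2.3), (2.4) and Lemma 5.1, there is an absolute $c>0$ such that:

- the height of $Y$ is at least $c$ at the prescribed points up to $5$, at least $c/L$ at $L$, and at least $c/T$ at those from $T^2$ to $T^{26}$;
- the heights of $Y$ in a core have sum $O(1/L)$;
- $cT^{-14}\le\omega_j=O(T^{-13}/L)$.

Thus $(\Omega,Y)$ is admissible. For a pole $s$ of $U$ in a core put $h_s=\operatorname{ht}_s(U/\Omega)$. By (7.1), these numbers have sum $O(1/L)$ in each core.

Call $s$ *heavy* if $h_s\ge L^{-1/3}/(qs)$, and *light* otherwise. Lemma 6.2 gives a function $\Omega G$, of cost $O(p+q)$, that reproduces the heavy poles of $U$ with their masses.

**Step 2.** We collect the light poles in one function. On each arc take parameters $\zeta\in[LT^{26},T^{29}]$ and $\rho_s\in[0,1/(2q)]$, and put
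$$Z_j=1+\sum_{s\text{ light}}\frac{\rho_s\,y}{y-s},\qquad V_j=\langle\tfrac12,\zeta\rangle\frac{Z_j}{P_j}.$$
The function $Z_j$ is nonincreasing between its poles and is at least $\frac12$ on $[0,2L]$, and $1\le Z_j(\infty)\le\frac32$. So $1/Z_j$ is a chain, possibly empty, with corners in $[2L,T]$. It follows that $V_j$ and $P_j/Z_j$ are chains.

Let $V$ be a positive multiple of $\prod_jV_j\circ y_j$. By Lemma 5.1,
$$\frac{V(\eta_j)}{V(\xi_j)}\asymp\frac{LT^{13}}\zeta,\qquad\frac{L^{-5/4}}{V(\xi_j)}\lim_{y\to s}\Big(1-\frac ys\Big)V\asymp\frac{L^{-1/4}\rho_s}s.$$
The first quantity passes from above $\omega_j$ to below $\omega_j$ as $\zeta$ crosses its range. The second passes from $0$ to above $h_s$ as $\rho_s$ crosses its range. By Lemma 2.1 and (F2), we can arrange that $V=L^{-5/4}Y$ at all terminals and $\operatorname{ht}_sV=h_s$ at all light poles.

The other poles of $\Omega V$ are prescribed points. By (2.3) and (2.4), the height of $V$ is $O(L^{-5/4})$ at those up to $L$, and $O(L^{-1/4}T^{-2})$ at the later ones. Also $V(t_\infty)\approx L^{-5/4}Y(t_\infty)$. Hence $\mu_{\Omega V}\le\frac14\mu_{\Omega Y}$ at all prescribed points.

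**Step 3.** We generate $\Omega V$ through its inverse. We have $(\Omega V)^\sharp=\Omega'Y'$, where
$$Y'=\prod_j(P_j/Z_j)\circ y_j,\qquad\Omega'=\mathrm{const}\cdot\Big(\Omega\prod_j\langle\tfrac12,\zeta_j\rangle\circ y_j\Big)^\sharp.$$
The function $\Omega'\in\mathcal S$ is positive for $\frac12<y_j<\zeta_j$. Its poles are the points $\zeta_j$ and the terminals $0$ and $\infty$, and $Y'(\zeta_j)\approx Y'(\eta_j)$.

Relative to itself, $Y'$ has height $\asymp1$ at $1,4,5$, height $\asymp1/L$ at $T^2,T^4,T^{11}$, and height $\asymp T^{-6}/L$ at $T^{18},T^{19}$. Moreover $Y'(\eta_j)/Y'(\xi_j)\asymp T^{-13}/L$. So $(\Omega',Y')$ is admissible.

The remaining poles $s'$ of $Y'$ lie in $[2L,T]$. There are at most $q$ of them on each arc, and their heights have sum $O(1/L)$. This time $\operatorname{ht}_{T^2}Y'\ge1/(Ns')$ for every $s'$, so Lemma 6.2 applies to all of them, however small their heights. It yields a function $\Omega'G'$ of cost $O(p+q)$ such that $\Omega'Y'-\Omega'G'$ is a nonnegative combination of the stock of $(\Omega',Y')$. Hence $\iota(\Omega V)=O(p+q)$.

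**Step 4.** The function $U-\Omega G-\Omega V$ has no poles in the cores, and by (7.1) all its masses are nonnegative. It has $O(p)$ poles, so its Foster form costs $O(p)$ inversions. Adding the three parts gives $\iota(U)=O(p+q)$. ∎

**Proof of Theorem 3.1.** Only (i) remains. The constants $N$ and $L$ are now fixed. Let $r\le d/2$ be the number of terms with $t>0$ in (2.1).

If $r$ is large, apply Proposition 5.2 to these values of $t$, and then Proposition 7.1 to the sum of the selected terms. Replacing the values $t$ by $1/t$ corresponds to replacing $z$ by $1/z$, which costs at most one inversion. We thus generate a sum of at least $c\,r/\log^4r$ terms of $f$ with $O(\sqrt r/\log^2r)$ inversions. This is $O(\log^2r/\sqrt r)$ inversions per term.

Repeat the procedure on the remaining terms until a bounded number are left, and generate those in Foster form. The total number of inversions is
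$$O\Big(1+\log^2d\sum_{k\le d}k^{-1/2}\Big)=O(\sqrt d\log^2d).\qquad∎$$

## 8. Conclusion

For a real Lyapunov regular matrix with bicommutant of dimension $m\ge2$, the largest number of inversions needed to reach an element of its cic lies between $\sqrt{2m}-1$ and $C\sqrt m\log^2m$. Neither bound depends on the location of the eigenvalues or on the rank or conditioning of the Hill-Pick matrix. This determines the exponent, but leaves open whether the logarithmic factor is necessary. The coefficients of our schemes come from topological existence arguments and the constant $C$ is very large, so we make no claim of numerical efficiency.
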